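\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\vep}{\varepsilon}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{\bf A Universal Chernoff Bound and Sample Size Formula for Estimating Means of Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct an estimator of the mean of a random vector in $\R^d$ that obeys the Chernoff bound in all directions at once, for every distribution. The exponent is exact, and the price of the dimension is optimal up to a factor of order $\log^* d$. As a consequence, Chen's sample size formula for one Poisson mean extends to all Poisson log-linear models.
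\end{abstract}

\section{Sample Size Formula}

Rigorous sample sizes are commonly derived from the Chernoff bound. Let $X_1,\dots,X_n$ be i.i.d.\ copies of a random vector $X\in\R^d$, and put
\[
\Lambda(\theta)=\ln \E\, e^{\theta\cdot X}\in(-\infty,\infty],
\qquad
I(y)=\sup_{\theta\in\R^d}\{\theta\cdot y-\Lambda(\theta)\}.
\]
For $d=1$, the bound \cite{Chernoff} says that the sample mean $\overline X$ satisfies
\begin{equation}\label{one}
\Pr\Big\{I(\overline X)\le \frac{\ln(2/\delta)}{n}\Big\}\ge 1-\delta
\end{equation}
for every distribution. Chen \cite{Chen} used it to find a sample size that guarantees a prescribed absolute or relative error for a Poisson mean of any magnitude.

In dimension three the sample mean obeys no such bound. Let $n\ge2$. Let $X=0$ with probability $1-1/n$, and otherwise let $X=(1,\cos U,\sin U)$ with $U$ uniform on $[0,2\pi]$. With probability at least $1/e$ exactly one sample is nonzero, say with angle $u$. Taking $\theta=(\alpha-\beta,\beta\cos u,\beta\sin u)$ and letting first $\beta$ and then $\alpha$ tend to infinity gives $I(\overline X)=\infty$. Related failures are known in large deviation theory \cite{Dinwoodie}.

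Our main result restores the bound by changing the estimator. Let $\tau_0=1$ and $\tau_{l+1}=2^{\tau_l}$, and let $\log^*p$ be the least $l$ with $\tau_l\ge p$. Thus $\log^*p\le5$ for $p\le 2^{65536}$.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. For $d\ge1$ and $\delta\in(0,1)$, put
\[
t=\ln\frac1\delta,\qquad k=4(d+1)\big(1+\log^*(d+1)\big),\qquad
T=t+Ck\ln\Big(2+\frac tk\Big).
\]
For each $n\ge T$ there is an estimator $\wh\mu$, a convex combination of $X_1,\dots,X_n$ determined by the samples and $\delta$ alone, such that
\begin{equation}\label{bound}
\Pr\Big\{I(\wh\mu)\le \frac Tn\Big\}\ge1-\delta
\end{equation}
for every distribution of $X$ on $\R^d$.
\end{theorem}

The event in (\ref{bound}) says that
\[
v\cdot\wh\mu\le\inf_{\rho>0}\frac{\Lambda(\rho v)+T/n}{\rho}
\qquad\text{for all }v\in\R^d .
\]
This is the scalar Chernoff bound in every direction simultaneously. Like (\ref{one}), it is informative only in directions that have an exponential moment. The estimator is obtained from one submodular minimization, one convex program and linear algebra, each of which has a polynomial-time algorithm.

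Now let $Y_1,\dots,Y_K$ be independent Poisson variables with means $\lambda_j=c_je^{\theta\cdot v_j}$, where $c_j>0$ and $v_j\in\R^d$ are known and $\theta\in\R^d$ is unknown. From $n$ i.i.d.\ copies of $(Y_1,\dots,Y_K)$, form $\wh\mu$ for the vector $X=\sum_jY_jv_j$. Let $\wh\lambda$ minimize $\sum_j\big(\nu_j\ln(\nu_j/c_j)-\nu_j\big)$ over all $\nu\ge0$ with $\sum_j\nu_jv_j=\wh\mu$. For a set $E$ of indices write $\lambda(E)=\sum_{j\in E}\lambda_j$, and define $\wh\lambda(E)$ likewise.

\begin{theorem}\label{poisson}
Let $\vep_a>0$ and $\vep_r,\delta\in(0,1)$. Suppose that $n\ge T$ and
\begin{equation}\label{size}
n>\frac{\vep_r}{\vep_a}\times\frac{T}{(1+\vep_r)\ln(1+\vep_r)-\vep_r}.
\end{equation}
Then, with probability at least $1-\delta$, every $E\subseteq\{1,\dots,K\}$ satisfies
\[
|\wh\lambda(E)-\lambda(E)|<\vep_a
\quad\text{or}\quad
|\wh\lambda(E)-\lambda(E)|<\vep_r\lambda(E).
\]
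\end{theorem}

Formula (\ref{size}) is the formula of \cite{Chen} with $T$ in place of $\ln(2/\delta)$. It does not involve the number of means, the design or the parameter.

Theorem \ref{main} applies in the same way to any $d$-dimensional exponential family $(P_\theta)$ with sufficient statistic $X$. If $P_{\wh\theta}$ has mean $\wh\mu$, then $I(\wh\mu)$ equals the Kullback--Leibler divergence $\mathrm{KL}(P_{\wh\theta}\|P_\theta)$, where $\theta$ is the true parameter.

The value of $T$ is nearly the best possible.

\begin{theorem}\label{lower}
Let $d\ge3$ and $\delta\le1/2$. If some estimator satisfies (\ref{bound}) for all normal distributions with a number $T'$ in place of $T$, then
$T'\ge t+\frac d{10}\ln\big(2+\frac td\big)$.
\end{theorem}

Apart from the constant $C$, the only gap is the iterated logarithm in $k$. We do not know whether it can be removed.

Earlier bounds on $I(\overline X)$ concern particular families, such as the multinomial \cite{Agrawal}, or contain terms that depend on the distribution \cite{Efron,Chowdhury}. Recent finite-sample results on maximum likelihood treat logistic regression \cite{Chardon} and Poisson regression with Gaussian design \cite{Lerasle}. In arbitrary exponential families, $\rho$-estimators \cite{BaraudBirge,BaraudChen} have squared Hellinger error $O\big((d\ln(en/d)+t)/n\big)$ and tolerate misspecification. They need the model, however, and these bounds give neither the divergence nor the exact exponent. Sub-Gaussian mean estimators \cite{Lugosi} control a norm of the error, which does not control $I$. We know of no earlier estimator shown to satisfy (\ref{bound}) for all distributions with $T$ nearly linear in $d$.

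\section{Proof of Theorem 1}

Throughout, $O(\cdot)$ hides an absolute constant. Put $p=d+1$ and $s=\log^*p$, so that $k=4p(s+1)$. Define
\[
m_0=2k+\lceil t\rceil,\quad b=\lfloor n/m_0\rfloor,\quad m=\lfloor n/b\rfloor,\quad
q=\frac mp,\quad \eta=\frac1{100m^2}.
\]
We take $C\ge5$, so that $n\ge m_0$. Then
\begin{equation}\label{m}
m_0\le m<2m_0,\qquad n<(m+1)b .
\end{equation}
Divide the first $mb$ samples into $m$ blocks of size $b$. Let $Z_j$ be the mean of block $j$, and let $x_j=(1,Z_j)\in\R^p$ for $j\in[m]=\{1,\dots,m\}$. These vectors are i.i.d. Let $\F$ be the set of linear functionals $f$ on $\R^p$ with $\E e^{f(x_1)}\le1$. By Markov's inequality, for fixed $f\in\F$, $A\subseteq[m]$ and $L$,
\begin{equation}\label{markov}
\Pr\Big\{\sum_{j\in A}f(x_j)>L\Big\}\le e^{-L}.
\end{equation}

We seek a nonnegative combination $y$ of the $x_j$, of total weight at least $m-k$, such that $f(y)$ is not much larger than $t$ for all $f\in\F$. The difficulty is that $\F$ is unknown and unbounded. Lemmas \ref{weights}--\ref{coarse} give a first combination, on which each $f\in\F$ is bounded above by a polynomial in $m$ and is very negative if $f$ is large on the data. Adding a small multiple of it to $y$ confines the relevant $f$ to a bounded set. Lemmas \ref{dominate} and \ref{fine} then let us replace the bound by its logarithm, repeatedly.

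Weights that cap leverages, as in Lemma \ref{weights}, come from robust scatter estimation \cite{Maronna} and matrix sampling \cite{Cohen}. Conditioning on the points that describe a functional is the idea of sample compression \cite{Littlestone}, and a repeated passage to logarithms appears in \cite{Simon}. The main new step is Lemma \ref{pivotal}, which depends on placing the cap slightly above the reciprocal of an integer.

All choices in the construction are made by fixed measurable rules. Events that quantify over $\F$ are measurable, since $\F$ may be replaced by a countable dense subset.

For $w\in[0,1]^m$ with support $S$, let $H$ be the orthogonal projection of $\R^S$ onto
\[
V=\{(w_jf(x_j))_{j\in S}: f\text{ linear}\}.
\]
Call $w$ \emph{balanced} if
\begin{itemize}
\item[(i)] $H_{jj}\le\frac13+2\eta$ for all $j\in S$;
\item[(ii)] $H_{jj}\ge\frac13+\eta$ for all $j\in S$ with $w_j<1$;
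\item[(iii)] $m-|S|\le3(p-\tr H)$.
\end{itemize}

\begin{lemma}\label{weights}
A balanced vector exists.
\end{lemma}

\begin{proof}
Write $\rk S$ for the rank of $(x_j)_{j\in S}$, and choose $S\subseteq[m]$ to minimize $\rk S-|S|/3$. Comparison with $[m]$ gives (iii) for any $w$ with support $S$, because $\tr H=\rk S$. In particular $S$ is nonempty. Comparison with $S\setminus U$ gives
\[
\rk S-\rk(S\setminus U)\le|U|/3\qquad\text{for }U\subseteq S .
\]
Using coordinates on the span of $(x_j)_{j\in S}$, define
\[
\Phi(u)=\ln\det\Big(\sum_{j\in S}e^{-u_j}x_jx_j^{\top}\Big)+\Big(\frac13+\frac{3\eta}2\Big)\sum_{j\in S}u_j,
\qquad u\in[0,\infty)^S .
\]
By the Cauchy--Binet formula, the determinant is a sum over bases $B\subseteq S$ of positive multiples of $\exp(-\sum_{j\in B}u_j)$. Hence $\Phi$ is convex.

Given $u$, choose a basis $B$ greedily in order of increasing $u_j$. For $z\ge0$ and $U=\{j:u_j>z\}$ we have $|B\cap U|=\rk S-\rk(S\setminus U)\le|U|/3$. Integration over $z$ gives $\sum_{j\in B}u_j\le\frac13\sum_{j\in S}u_j$. Therefore
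\begin{equation}\label{coercive}
\Phi(u)\ge\ln c+\frac{3\eta}2\sum_{j\in S}u_j ,
\end{equation}
where $c>0$ is the least squared determinant of a basis. So $\Phi$ has a minimizer $u$. Put $w_j=e^{-u_j/2}$ on $S$ and $w_j=0$ elsewhere. The derivative $\partial\Phi/\partial u_j=\frac13+\frac{3\eta}2-H_{jj}$ is nonnegative, and it vanishes when $u_j>0$. This gives (i) and (ii).
\end{proof}

Fix a balanced $w$. For $i\in S$, let $Q^i$ be the orthogonal projection of $\R^{S\setminus\{i\}}$ onto the space obtained from $V$ by deleting coordinate $i$. By the Sherman--Morrison formula,
\begin{equation}\label{sm}
Q^i_{jl}=H_{jl}+\frac{H_{ji}H_{il}}{1-H_{ii}} .
\end{equation}
Let $G_i$ be the graph on $S\setminus\{i\}$ in which $j$ and $l$ are adjacent when $|Q^i_{jl}|>\eta$. Call $i$ \emph{pivotal} if $G_i$ has a connected component on which all weights are less than $1$. Let $J$ be the set of indices in $S$ that are not pivotal, and put
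\[
A_0=\{j\in J:w_j=1\},\qquad y_0=\sum_{j\in J}w_jx_j .
\]

\begin{lemma}\label{pivotal}
We have $|A_0|\ge m-4p$, and $\|g\|_2\le2\sum_{j\in J}|g_j|$ for all $g\in V$.
\end{lemma}

\begin{proof}
We begin with an observation. Let $Q$ be an orthogonal projection on at most $m$ coordinates, and suppose that $|Q_{jl}|\le3\eta$ whenever $j\in U$ and $l\notin U$. The eigenvalues $\sigma\in[0,1]$ of the principal submatrix $Q_{UU}$ satisfy
\[
\sum\min(\sigma,1-\sigma)\le2\sum\sigma(1-\sigma)
=2\sum_{j\in U,\;l\notin U}Q_{jl}^2\le\tfrac92m^2\eta^2<\eta .
\]
So $\tr Q_{UU}$ is at distance less than $\eta$ from an integer.

For each pivotal $i$, fix a component $U_i$ of $G_i$ on which all weights are less than $1$. By (\ref{sm}), the trace of $Q^i$ on $U_i$ equals $\sum_{j\in U_i}H_{jj}+\varphi_i$, where
\[
\varphi_i=\frac1{1-H_{ii}}\sum_{j\in U_i}H_{ij}^2 .
\]
By (ii), this trace is at least $|U_i|/3+\eta$. The integer given by the observation therefore exceeds $|U_i|/3$, and so it is at least $(|U_i|+1)/3$. Now (i) gives
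\[
\varphi_i\ge\tfrac13-2\eta(m-1)-\eta\ge\tfrac14 .
\]
Since $\sum_{j\ne i}H_{ij}^2=H_{ii}(1-H_{ii})$, it follows that $H_{ii}\ge\varphi_i\ge\frac14$ and
\begin{equation}\label{leak}
\sum_{l\in S\setminus(U_i\cup\{i\})}H_{il}^2=(1-H_{ii})(H_{ii}-\varphi_i)\le3\eta m .
\end{equation}
Every $j\in S\setminus A_0$ thus has $H_{jj}\ge\frac14$. Hence $|S\setminus A_0|\le4\tr H$, and (iii) gives the first assertion.

Next, two pivotal indices $i\ne i'$ cannot satisfy both $i'\in U_i$ and $i\in U_{i'}$. Suppose they do. Put $W=U_i\cup U_{i'}$, which contains $i$ and $i'$, and let $l\in S\setminus W$. By (i), all entries of $H$ are at most $2/5$ in absolute value. So (\ref{sm}) gives
\[
|H_{jl}|\le\eta+\tfrac23|H_{il}|\quad(j\in U_i),\qquad
|H_{jl}|\le\eta+\tfrac23|H_{i'l}|\quad(j\in U_{i'}).
\]
Thus $\max_{j\in W}|H_{jl}|\le3\eta$. By the observation, $\tr H_{WW}$ is at distance less than $\eta$ from an integer. This is impossible, because by (i) and (ii) it lies between $|W|/3+\eta$ and $|W|/3+2\eta m$.

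Let $\Pi=S\setminus J$. By the last paragraph and (\ref{leak}), the squares of the off-diagonal entries of $H_{\Pi\Pi}$ sum to at most $2m\cdot3\eta m<1/16$. The operator norm of $H_{\Pi\Pi}$ is therefore at most $\frac25+\frac14<\frac34$. For $g=Hg$ we obtain $\sum_{j\in\Pi}g_j^2\le\frac34\|g\|_2^2$. Hence $\|g\|_2^2\le4\sum_{j\in J}g_j^2$, which implies the second assertion.
\end{proof}

The next lemma shows that a point which is not pivotal has only a bounded influence on the weights of the other points, however widely their scales are spread.

\begin{lemma}\label{list}
Fix $i$ and the vectors $(x_j)_{j\ne i}$. There is a set $\mathcal W$ of at most $e^{O(m^3)}$ vectors with the following property. For any value of $x_i$ and any balanced $w$ for which $i\in J$, some $w'\in\mathcal W$ satisfies $w'_j/2\le w_j\le2w'_j$ for all $j\ne i$.
\end{lemma}

\begin{proof}
Put $\gamma=\eta/(6m^2)$. To each such pair $(x_i,w)$ assign a type, consisting of $S$, the set $\{j:w_j=1\}$ and the integers $\lfloor Q^i_{jl}/\gamma\rfloor$. There are at most $3^m(2/\gamma+2)^{m^2}=e^{O(m^3)}$ types. Let $\mathcal W$ contain one weight vector of each type that occurs.

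Let $w$ and $w'$ have the same type, and let $Q$ and $Q'$ be their projections with coordinate $i$ deleted. Then $\|Q-Q'\|\le m\gamma$. The diagonal matrix $R$ with entries $r_j=w_j/w'_j$, $j\in S\setminus\{i\}$, maps the range of $Q'$ onto that of $Q$. Hence $(\Id-Q)RQ=(\Id-Q)R(Q-Q')$, and
\[
\|RQ-QR\|=\|(\Id-Q)RQ-QR(\Id-Q)\|\le2m\gamma\|R\| .
\]
The entries of $RQ-QR$ are $(r_j-r_l)Q_{jl}$. So $|r_j-r_l|\le\|R\|/(3m)$ along each edge of $G_i$. Since $i$ is not pivotal, each $j$ is joined by a path to some $l$ with $w_l=w'_l=1$. Therefore $|r_j-1|\le\|R\|/3$ for all $j$. This gives first $\|R\|\le3/2$, and then $1/2\le r_j\le3/2$.
\end{proof}

\begin{lemma}\label{coarse}
With probability at least $1-\delta/2$, every $f\in\F$ satisfies
\[
f(y_0)\le O(m^4)-\frac12\sum_{j\in A_0}|f(x_j)| .
\]
\end{lemma}

\begin{proof}
Fix $i$ and condition on $(x_j)_{j\ne i}$. For $w'\in\mathcal W$, define the seminorm
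\[
\|f\|_{w'}=\Big(\sum_{j\ne i}\big(w'_jf(x_j)\big)^2\Big)^{1/2}.
\]
For each integer $h\ge1$, choose a maximal subset of $\{f\in\F:\|f\|_{w'}\le16mh\}$ whose elements are at mutual distances greater than $1$. By comparison of volumes it has at most $(33mh)^p$ elements. These nets do not depend on $x_i$. By (\ref{markov}), the probability that $f'(x_i)>L+h$ for some $i$, $w'$, $h$ and some $f'$ in the corresponding net is at most
\[
m\,e^{O(m^3)}\sum_{h\ge1}(33mh)^pe^{-L-h}.
\]
Since $\sum_hh^pe^{-h}\le e\,p!$ and $p,t\le m$, this is at most $\delta/2$ for a positive $L=O(m^3)$. Suppose that the event does not occur.

Let $f\in\F$, put $g=(w_jf(x_j))_{j\in S}$, and let $i\in J$. Take $w'$ from Lemma \ref{list} and put $h=\lfloor\|g\|_2/(8m)\rfloor+1$. Then $\|f\|_{w'}\le2\|g\|_2\le16mh$, so the net contains some $f'$ with $\|f-f'\|_{w'}\le1$.

Every $\xi\in V$ satisfies $\xi_i^2\le H_{ii}\|\xi\|_2^2\le\frac12\|\xi\|_2^2$, and hence $\xi_i^2\le\sum_{j\ne i}\xi_j^2$. Applied to $f-f'$, this gives $w_i|f(x_i)-f'(x_i)|\le2$. As $w_i\le1$, we get
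\[
g_i\le L+h+2\le L+3+\frac{\|g\|_2}{8m}.
\]
Summing positive parts and using Lemma \ref{pivotal},
\[
\sum_{i\in J}g_i^+\le m(L+3)+\frac14\sum_{i\in J}|g_i| .
\]
The lemma follows because $f(y_0)=2\sum_{i\in J}g_i^+-\sum_{i\in J}|g_i|$.
\end{proof}

For $A,B\subseteq[m]$, say that $B$ \emph{dominates} $A$ if
\[
\sum_{j\in A}f(x_j)^2\le9q\sum_{j\in B}f(x_j)^2\qquad\text{for all linear }f .
\]

\begin{lemma}\label{dominate}
Every $A\subseteq[m]$ with $|A|\ge4p$ is dominated by a subset of size $4p$.
\end{lemma}

\begin{proof}
We use the dual set sparsification lemma of \cite{Boutsidis}, which extends \cite{Batson}. It concerns $N$ pairs of vectors $v_j\in\R^r$ and $u_j\in\R^{\ell}$ with $\sum v_jv_j^\top=\Id$ and $\sum u_ju_j^\top=\Id$, and an integer $\kappa$ with $r<\kappa\le N$. It provides, by a deterministic polynomial algorithm, numbers $\sigma_j\ge0$, at most $\kappa$ of them nonzero, such that
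\[
\sum\sigma_jv_jv_j^\top\succeq\big(1-\sqrt{r/\kappa}\big)^2\Id,\qquad
\sum\sigma_ju_ju_j^\top\preceq\big(1+\sqrt{\ell/\kappa}\big)^2\Id .
\]
Take $\kappa=4p$. Let the $v_j$ be the vectors $(x_j)_{j\in A}$ in suitable coordinates on their span, and let the $u_j$ be the standard basis of $\R^A$. Then $\sigma_j\le|A|/p\le q$, and $\sum\sigma_jf(x_j)^2\ge\frac14\sum_{j\in A}f(x_j)^2$ for all linear $f$. So any subset of $A$ of size $4p$ that contains the support of $\sigma$ dominates $A$, even with $4q$ in place of $9q$.
\end{proof}

For $|B|=4p$, write $R_B(f)=\frac1{4p}\sum_{j\in B}|f(x_j)|$.

\begin{lemma}\label{fine}
There is a number $M=t+O\big(k\ln(em/k)\big)$ such that, with probability at least $1-\delta/2$,
\[
\sum_{j\in A}f(x_j)\le M+8p\ln\big(1+qR_B(f)\big)
\]
for all $f\in\F$ and all disjoint $A,B\subseteq[m]$ such that $|B|=4p$, $\min(|A|,m-|A|)\le k$ and $B$ dominates $A$.
\end{lemma}

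\begin{proof}
There are at most $2(em/k)^{2k}$ disjoint pairs $(A,B)$ of the stated sizes. Fix one, and condition on $(x_j)_{j\in B}$. Assign to $f\in\F$ the vector $z\in\mathbb Z^B$ obtained by rounding each $qf(x_j)$ toward zero. Choose one representative $f_z\in\F$ for each $z$ that occurs. The numbers
\[
\pi(z)=\prod_{j\in B}\frac1{3(1+|z_j|)^2}
\]
have sum at most $1$. Put $L=t+\ln4+2k\ln(em/k)$. By (\ref{markov}) and a union bound, with probability at least $1-\delta/2$ we have
\[
\sum_{j\in A}f_z(x_j)\le L-\ln\pi(z)\qquad\text{for all }A,\ B\text{ and }z .
\]
Suppose that this holds, that $B$ dominates $A$, and that $f$ is assigned $z$. Then $|f(x_j)-f_z(x_j)|\le2/q$ on $B$, and the Cauchy--Schwarz inequality gives
\[
\sum_{j\in A}|f(x_j)-f_z(x_j)|\le\big(m\cdot9q\cdot4p\cdot4q^{-2}\big)^{1/2}=12p .
\]
By concavity of the logarithm, $-\ln\pi(z)\le4p\ln3+8p\ln(1+qR_B(f))$. So we may take $M=L+12p+4p\ln3$.
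\end{proof}

With these lemmas we can define the estimator and prove (\ref{bound}). For $j=1,\dots,s$, choose a set $B_j\subseteq A_{j-1}$ of size $4p$ that dominates $A_{j-1}$, and put $A_j=A_{j-1}\setminus B_j$. Lemma \ref{dominate} applies at each step, since by Lemma \ref{pivotal} each $A_j$ has at least $m-k\ge k$ elements. Put
\[
y_j=\sum_{i\in B_{j+1}}x_i\quad(1\le j<s),\qquad y_s=\sum_{i\in A_s}x_i ,
\]
\[
a_j=q^{-4}\tau_{s-j}^{-3}\quad(0\le j<s),\qquad a_s=1,\qquad y=\sum_{j=0}^sa_jy_j .
\]
The first coordinate $\omega$ of $y$ is at least $m-k$. Define $\wh\mu$ by
\[
y=\omega\,(1,\wh\mu).
\]
It is a convex combination of the samples.

With probability at least $1-\delta$, the conclusions of Lemmas \ref{coarse} and \ref{fine} both hold. Assume that they do. Let $f\in\F$ and write $R_j=R_{B_j}(f)$. We claim that
\begin{align*}
f(y_0)&\le O(m^4)-2pR_1,\\
f(y_j)&\le2M+16p\ln(1+qR_j)-4pR_{j+1}\qquad(1\le j<s),\\
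f(y_s)&\le M+8p\ln(1+qR_s).
\end{align*}
The first line follows from Lemma \ref{coarse}, since $B_1\subseteq A_0$. For the second, apply Lemma \ref{fine} to $B=B_j$ and $A=\{i\in B_{j+1}:f(x_i)>0\}$, and use $f(y_j)=2\sum_{i\in A}f(x_i)-4pR_{j+1}$. The third is Lemma \ref{fine} with $B=B_s$ and $A=A_s$.

Adding these inequalities with the weights $a_j$ gives
\[
f(y)\le M+O(m^4)a_0+2M\sum_{j=1}^{s-1}a_j
+2p\sum_{j=1}^s\big[8a_j\ln(1+qR_j)-a_{j-1}R_j\big].
\]
Here $m^4a_0=p^4/\tau_s^3\le p$. Since $M=O(m)$, the third term is $O(m/q^4)=O(p)$.

For the last sum, note that $1+qR\le(1+q\alpha/\beta)e^{\beta R/\alpha}$ for $\alpha,\beta>0$ and $R\ge0$. So its $j$th bracket is at most
\[
8a_j\ln\Big(1+\frac{8qa_j}{a_{j-1}}\Big),
\]
whatever the value of $R_j$. For $j=s$ this equals $8\ln(1+64q^5)$. For $j=s-l$ with $l\ge1$ it is at most
\[
8q^{-4}\tau_l^{-3}\big(\ln(9q)+3\tau_l\ln2\big)=O(\tau_l^{-2}),
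\]
and these bounds have sum $O(1)$. The function $u\ln(em/u)$ increases on $(0,m]$, so $p\ln(eq)\le k\ln(em/k)$. Altogether,
\begin{equation}\label{all}
f(y)\le t+O\big(k\ln(em/k)\big)\qquad\text{for all }f\in\F .
\end{equation}

If $\Lambda(\theta)<\infty$, the functional $f(u_0,u)=b\big(\theta\cdot u-u_0\Lambda(\theta)\big)$ belongs to $\F$, and $f(y)=\omega b\big(\theta\cdot\wh\mu-\Lambda(\theta)\big)$. Taking the supremum over $\theta$ in (\ref{all}) and using (\ref{m}), we get
\[
nI(\wh\mu)\le\Big(1+\frac{k+1}{m-k}\Big)\Big(t+O\big(k\ln(em/k)\big)\Big).
\]
By (\ref{m}), we have $m-k\ge k+t$ and $\ln(em/k)=O(\ln(2+t/k))$. So the right side is at most $T$ when $C$ is a large enough absolute constant. Theorem \ref{main} is proved. \qed

\medskip

As for computation, the set $S$ in Lemma \ref{weights} minimizes a submodular function. For rational data, (\ref{coercive}) confines the minimizer of the convex function $\Phi$ to a ball whose radius is polynomial in the input length. The ellipsoid method \cite{GLS} therefore solves both problems in polynomial time. An approximate minimizer suffices: the gradient of $\Phi$ is $1$-Lipschitz,so one projected gradient step from such a point meets (i) and (ii), which have a margin of $\eta/2$. What remains is to find connected components and to run the algorithm of \cite{Boutsidis} $s$ times.

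\section{Proof of Theorem 2}

Put $\psi(u)=(1+u)\ln(1+u)-u$ for $u\ge-1$, and
\[
D(\nu)=\sum_j\lambda_j\,\psi\Big(\frac{\nu_j}{\lambda_j}-1\Big)
=\sum_j\Big(\nu_j\ln\frac{\nu_j}{\lambda_j}-\nu_j+\lambda_j\Big),\qquad\nu\ge0 .
\]
Since $D$ is convex with compact level sets, the function $y\mapsto\min\{D(\nu):\sum_j\nu_jv_j=y\}$ is convex and lower semicontinuous. Its conjugate at $\zeta$ is $\sum_j\lambda_j(e^{\zeta\cdot v_j}-1)=\Lambda(\zeta)$. Hence it equals $I$.

The constraint $\sum_j\nu_jv_j=\wh\mu$ is feasible, because $\wh\mu$ is a convex combination of the samples. Under this constraint, $D$ differs by a constant from the function that defines $\wh\lambda$, because $\ln(\lambda_j/c_j)=\theta\cdot v_j$. So $D(\wh\lambda)=I(\wh\mu)$. By Theorem \ref{main} and (\ref{size}), with probability at least $1-\delta$,
\begin{equation}\label{div}
D(\wh\lambda)\le\frac Tn<\frac{\vep_a}{\vep_r}\,\psi(\vep_r).
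\end{equation}

Suppose that a set $E$ violates both error bounds. Then $E$ is nonempty, and $u=\wh\lambda(E)/\lambda(E)-1$ satisfies $|u|\ge\vep_r$ and $\lambda(E)|u|\ge\vep_a$. We have $\psi(u)\ge\psi(|u|)$ by \cite[Lemma 4]{Chen}, and $\psi(z)/z$ increases for $z>0$ by convexity. Jensen's inequality now gives
\[
D(\wh\lambda)\ge\lambda(E)\psi(u)\ge\lambda(E)|u|\,\frac{\psi(|u|)}{|u|}\ge\frac{\vep_a}{\vep_r}\,\psi(\vep_r),
\]
which contradicts (\ref{div}). \qed

\section{Proof of Theorem 3}

If $X$ is normal with mean $\mu$ and identity covariance, then $I(y)=\|y-\mu\|_2^2/2$. Give $\mu$ a normal prior with covariance $\sigma^2\Id$. The posterior is normal with covariance $(n+\sigma^{-2})^{-1}\Id$. Among balls of a given radius, the one centered at the posterior mean has the largest posterior probability. Letting $\sigma\to\infty$, we find that $\Pr\{G>T'\}\le\delta$, where $G$ has the gamma distribution with shape $a=d/2$ and scale $1$.

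Since $a\ge1$, we have $\Pr\{G>u\}\ge u^{a-1}e^{-u}/\Gamma(a)$, and so $e^u\Pr\{G>u\}$ is nondecreasing. Also $T'$ is at least the median of $G$, which exceeds $a-1/3$ \cite{ChenRubin}. Hence
\[
T'\ge t+\frac d2-\frac13-\ln2\ge t+\frac d7 .
\]
This proves the theorem when $t\le d$. When $t>d$, the same tail bound and $\Gamma(a)\le a^{a-1}$ give
\[
T'\ge t+(a-1)\ln\frac{T'}a\ge t+\frac d6\ln\frac{2t}d\ge t+\frac d{10}\ln\Big(2+\frac td\Big),
\]
as required. \qed

\end{document}
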